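\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hn}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\begin{flushleft}
{\Large\textbf{Phase Transitions in the Persistent Homology of Random Hierarchies on the Poincar\'e Ball}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Hierarchical databases are often embedded in the Poincar\'e ball, and the Vietoris--Rips persistence diagrams of such embeddings have been observed to be almost empty in positive degrees. We determine when this happens in a random model. The points lie near the boundary, in radial levels with bounded branching, and have independent directions drawn from a closed connected $m$-dimensional manifold $M$. We give a formula, sharp up to constant factors, for the number of bars of degree $k\ge1$ longer than a fixed $\ell$. It holds for all small $\ell>0$ and, when $k\le m$, for all $\ell>0$ outside a discrete set. We then consider the $n$-point process behind hyperbolic random graphs, whose levels grow at $\alpha$ times the rate of hyperbolic volume. For small $\ell$, the number of bars is bounded if $\alpha<k/(2k+1)$, has order $n^{2k+1-k/\alpha}$ if $k/(2k+1)<\alpha<1/2$, and is linear if $\alpha>1/2$. For this process we also find the limit of the diagram at scale $\log n$. It is empty for $\alpha\le1$. For $\alpha>1$ it consists of the homology of $M$ and, in degree one only, an explicit solid triangle of spurious bars.\\

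\noindent{\bf Keywords:} Database embeddings; Hyperbolic random graphs; Persistent homology; Phase transitions; Poincar\'e ball.

\section{Introduction}

Information retrieval usually begins by placing the items of a database in a metric space, so that a query can be answered by its nearest neighbors. When the items form a hierarchy, a standard choice is the Poincar\'e ball, with general items near the origin and specific items near the boundary \citep{NK}. A database may also contain cycles and higher-order structure. To use that structure, one must know what the persistence diagram of the embedded points records.

\citet{Cao} raised this question experimentally. Their Euclidean embeddings of two databases had many features in degrees one and two, while their Poincar\'e embeddings had none, or only very short ones. To explain this, they showed that the normalized distance between two random points on a circle concentrates as the circle approaches the boundary. This accounts for bars that are short \emph{relative to their birth times}. It does not say how many bars there are, how long they are, or whether the long ones reflect the data.

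In this paper, we answer these three questions for random hierarchies near the boundary, where the directions of the points are independent samples from a manifold $M$. The answers do not depend on how close to the boundary the points are. They depend on how fast the hierarchy branches. Theorem \ref{thm:count} counts the bars longer than a fixed admissible length, up to constant factors, for an arbitrary sequence of level sizes with bounded branching. Theorems \ref{thm:phases} and \ref{thm:long} treat the hyperbolic random graph process, in which the levels grow at $\alpha$ times the rate of volume. For $n$ points, degree $k\ge1$, and small fixed $\ell>0$, they give the following picture.

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Branching rate & Order of the number of bars longer than $\ell$ & Bars of length of order $\log n$\\
\hline
$\alpha<k/(2k+1)$ & bounded & none\\
$\alpha=k/(2k+1)$ & $\log n$ & none\\
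$k/(2k+1)<\alpha<1/2$ & $n^{2k+1-k/\alpha}$ & none\\
$\alpha=1/2$ & $n/(\log n)^{2k}$ & none\\
$1/2<\alpha\le1$ & $n$ & none\\
$\alpha>1$ & $n$ & $H_k(M)$, and noise if $k=1$\\
\hline
\end{tabular}
\end{center}

A slowly branching hierarchy thus suppresses topology one degree at a time, and the homology of $M$ produces bars of logarithmic length only when the hierarchy outgrows the space. Even then, the diagram in degree one contains polynomially many spurious bars whose lengths have the same order as those of the true ones. We find the exact region that they fill.

The remainder of the paper is organized as follows. This section ends with related work. Section \ref{sec:tda} introduces the geometry and the random models. Section \ref{sec:methods} develops a method for eliminating points from a hyperbolic Vietoris--Rips complex without accumulating error. Section \ref{sec:results} states and proves the main results. Section \ref{sec:discussion} discusses their scope.

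\paragraph{Related Work.}
For uniform Euclidean samples, \citet{BKS} showed that the largest death-to-birth ratio in a degree $k$ below the dimension has order $(\log n/\log\log n)^{1/k}$. \citet{BS} recently proved a law of large numbers for such extreme cycles in \v Cech complexes, using the least number of points that supports a given ratio. A similar extremal quantity gives our exponents. \citet{HST} proved limit theorems for the bulk of the diagram. Thresholds that depend on the homological degree are known for heavy-tailed Euclidean samples \citep{ABW} and for clique complexes of preferential attachment graphs \citep{Siu}.\\

\noindent{\em Hyperbolic point clouds.}
Hyperbolic random graphs were introduced by \citet{Kri}. In the plane, $\alpha=1$ and $\alpha=1/2$ are the thresholds for a giant component and for connectivity \citep{BFM15,BFM16}. Cliques, isolated vertices and subtrees have also been counted \citep{BFK,FY,OY}, and the description of the points by weights is standard \citep{BKL}. Betti curves of hyperbolic samples have been simulated to test data for hyperbolicity \citep{ZSS}, but we know of no earlier asymptotic results on the persistence diagrams of this model in positive degree. On the deterministic side, Rips's lemma bounds the bars of a \emph{geodesic} hyperbolic space \citep[see][]{LMO}. Its extension by \citet{BR} depends on a geodesic defect, which is large for our samples. We borrow from Rips the idea of removing the outermost point first.

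\section{Topological Data Analysis on the Poincar\'e Ball}
\label{sec:tda}

\subsection{Persistent Homology}

Write a point of the open unit ball of $\R^d$ as $x=\tanh(r_x/2)\,\theta_x$, with hyperbolic radius $r_x$ and unit direction $\theta_x$. Its \emph{weight} is $w_x=(1-|x|^2)/2$, which lies between $e^{-r_x}/2$ and $2e^{-r_x}$. Heavier points are closer to the origin. With $d_P$ the Poincar\'e distance, set
$$
s(x,y)=2\sinh\frac{d_P(x,y)}2=\frac{|x-y|}{\sqrt{w_xw_y}},
\qquad
\sigma(x,y)=\frac{|\theta_x-\theta_y|}{\sqrt{w_xw_y}}.
$$
The law of cosines reads $s^2=4\sinh^2((r_x-r_y)/2)+|x||y|\sigma^2$. If $r_x,r_y\ge r$, it gives
\begin{equation}\label{eq:polar}
\tanh(r/2)\,\sigma(x,y)\le s(x,y)\le\sigma(x,y)+e^{|r_x-r_y|/2}.
\end{equation}
The Euclidean triangle inequality gives
\begin{equation}\label{eq:tri}
s(y,z)\le s(x,y)\sqrt{w_x/w_z}+s(x,z)\sqrt{w_x/w_y}.
\end{equation}

Two points are \emph{neighbors at scale $t$} if $s(x,y)\le t$. For a finite set $Y$, the Vietoris--Rips (VR) complex $V_t(Y)$ consists of the sets of mutual neighbors. Homology has coefficients in a fixed field $\F$, and the degree $k$ is always at least $1$. We write $\beta_k(Y;t,T)$ for the rank of $H_k(V_t(Y))\to H_k(V_T(Y))$, which is the number of bars containing the scales $[t,T]$.

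Diagrams and \emph{lengths} of bars are always measured in $d_P$. A bar from scale $t$ to scale $T$ has length at most $2\log(T/t)$, and the difference tends to zero as $t\to\infty$. We let $N_k(\ell)$ denote the number of degree-$k$ bars longer than $\ell$.

\subsection{Random Hierarchies}

Fix a closed connected smooth submanifold $M$ of the unit sphere, of dimension $m\ge1$; the whole sphere is allowed. Fix a probability measure $\mu$ on $M$ whose density is bounded away from $0$ and $\infty$.

\begin{definition}\label{def:hier}
Let $B\ge1$ and $r_0\ge2$, and let $n_0,\dots,n_J$ be nonnegative integers. A \emph{random hierarchy} $X$ has $n_j$ points on \emph{level} $j$. Their radii have densities between $1/B$ and $B$ on $[r_0+j,r_0+j+1]$, and their directions have law $\mu$. All radii and directions are independent. We require:
\begin{enumerate}[(i)]
\item \emph{bounded branching:} $1\le n_0\le B$ and $1/B\le(n_{j+1}+1)/(n_j+1)\le B$ for $j<J$;
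\item \emph{nearness to the boundary:} $\sum_jn_je^{-m(r_0+j)/2}\le B$.
\end{enumerate}
\end{definition}

Any level sizes satisfy (ii) once $r_0$ is large. The quantities that govern the topology are
$$
A_j=\sum_{i\le j}n_ie^{m(j-i)/2},\qquad p_j=\frac{n_j}{A_j}.
$$
Informally, $p_j$ is the share of its own level among the heavier neighbors of a point on level $j$.

Constants $c,C>0$ may change from line to line. They may depend on $M,\mu,B,k$ and other fixed parameters, but never on $r_0$, $J$ or the $n_j$. The symbol $\asymp$ means equality up to such constants. A ball of radius $\varrho\le2$ centered in $M$ has measure $\asymp\varrho^m$, and Definition \ref{def:hier} implies
\begin{equation}\label{eq:A}
e^{mj/2}\le A_j\le Be^{m(r_0+j)/2},\qquad A_{j+1}\asymp A_j.
\end{equation}

\begin{definition}\label{def:hrg}
Fix $\alpha>0$ and put $\Lambda=(\log n)/m$. The \emph{hyperbolic random graph process} consists of $n$ independent points. Each has a direction of law $\mu$ and an independent radius with density proportional to $\sinh^m(\alpha r)$ on $[0,R]$, where
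$$
R=R(n)\ge\max\{2\Lambda,\ \Lambda/\alpha+2\log\log n\}-O(1).
$$
We write $\bar r=R-\Lambda/\alpha$ for the typical radius of the innermost point.
\end{definition}

When $\mu$ is uniform on the whole sphere, $\alpha=1$ gives the uniform distribution on a hyperbolic ball. For $\alpha>1/2$, the usual sparse scaling $n\asymp e^{mR/2}$ is allowed, as is every larger $R$.

\begin{lemma}\label{lem:cond}
For every $\delta>0$ there are constants such that, for large $n$, the following holds outside an event of probability $\delta$. Conditionally on the numbers of points in the shells $[R-i-1,R-i]$, the process of Definition \ref{def:hrg} is a random hierarchy with
\begin{equation}\label{eq:regular}
r_0=\bar r+O(1),\qquad J=\Lambda/\alpha+O(1),\qquad n_j+1\asymp e^{\alpha mj}.
\end{equation}
\end{lemma}

\begin{proof}
Number the shells outward from the innermost occupied one. The expected number of points within radius $\bar r-K$ is $O(e^{-\alpha mK})$, and a shell at radius $\bar r+j$ has a binomial count with mean $\asymp e^{\alpha mj}$. Chernoff bounds, summed over the shells, give \eqref{eq:regular} and hence bounded branching. Given the counts, the points are independent and their radial densities are bounded above and below on their shells. The sum in (ii) is $O(ne^{-mR/2})$ if $\alpha>1/2$ and $O(e^{-m\bar r/2}\log n)$ otherwise. Both are bounded.
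\end{proof}

\subsection{Ideal Configurations}

Near the boundary, a small part of a hierarchy looks like the following object.

\begin{definition}
An \emph{ideal configuration} is a finite set of distinct points $\xi_q\in\R^m$ with weights $\omega_q>0$, filtered by the dissimilarity $|\xi_q-\xi_{q'}|/\sqrt{\omega_q\omega_{q'}}$. Let $L(N)$ be the supremum of $2\log(T/t)$ over the degree-$k$ bars $[t,T)$ of ideal configurations with at most $N$ points, or $0$ if there are none. A length $\ell$ is \emph{admissible}, with \emph{cost} $\nu$, if $L(\nu-1)<\ell<L(\nu)$.
\end{definition}

The inversion $(\xi,\omega)\mapsto(\xi,\omega)/|\xi|^2$ preserves the dissimilarity. Centering it at a point of the configuration sends that point to infinity, and its dissimilarities to the others take the form $\kappa/\sqrt{\omega_q}$ for some $\kappa>0$. This is reversible, so we may use configurations with one point at infinity.

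\begin{remark}\label{rem:cost}
A flag complex with $H_k\ne0$ has at least $2k+2$ vertices \citep{Kahle}. The regular $(2k+2)$-gon with unit weights has a degree-$k$ bar between its two longest chord lengths, where its VR complex is the boundary of a cross-polytope. An inversion places it on a line. Hence every $\ell$ with
$$
0<\ell<-2\log\cos\frac{\pi}{2k+2}
$$
is admissible with cost $\nu=2k+2$. If $k\le m$, dense samples of a round $k$-sphere, inverted into $\R^k$, show that $L(N)\to\infty$. In that case all $\ell>0$ outside a discrete set are admissible.
\end{remark}

\section{Elimination Methods}
\label{sec:methods}

We simplify a VR complex from the outside in. The lightest point is either removed alone, at a price determined by its link, or removed together with a small cluster that a simplex separates from the rest. Point sets are finite and have distinct weights.

\subsection{Removing a Point}

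A point $x$ is \emph{covered} at scale $t$ if some point $y$ of the set has $w_y\ge4w_x$ and $s(x,y)\le t/2$.

\begin{lemma}\label{lem:point}
Let $x$ be the lightest point of $Y$, and let $\mathrm{Lk}$ be its link in $V_t(Y)$.
\begin{enumerate}[(a)]
\item For $T\ge t$, we have $\beta_k(Y;t,T)\le\beta_k(Y\setminus\{x\};t,T)+\dim\widetilde H_{k-1}(\mathrm{Lk})$.
\item If $x$ is covered at scale $t$, or if $tw_x\ge2$ and $|Y|>1$, then $\mathrm{Lk}$ is a cone.
\item $\beta_k(Y;t,2^{|Y|}t)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the exact sequence $H_k(V_t(Y\setminus\{x\}))\to H_k(V_t(Y))\to\widetilde H_{k-1}(\mathrm{Lk})$. If $y$ covers $x$, then \eqref{eq:tri} gives $s(y,z)\le t$ for every neighbor $z$ of $x$. If $tw_x\ge2$, all points are neighbors. This proves (b). By \eqref{eq:tri}, $x$ and its neighbors at scale $t$ span a simplex at scale $2t$. Moving $x$ to a neighbor, if it has one, turns any $k$-cycle of $V_t(Y)$ into a cycle of $V_{2t}(Y\setminus\{x\})$ homologous to it at scale $2t$. Induction gives (c).
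\end{proof}

\subsection{Removing a Cluster}

The \emph{vicinity} of $x$ at scale $t$ is
$$
\Gamma_\rho(x,t)=\{y:\ w_x\le w_y\le\rho w_x,\ |y-x|\le\rho tw_x\}.
$$
The next lemma shows that all the much heavier neighbors of a small cluster act as a single point at infinity. The remaining cycle stays at the original scale, so the lemma can be applied any number of times.

\begin{lemma}\label{lem:cluster}
Given $N\ge1$, $0<\eta<1$ and $\lambda\ge1+\eta$, there is $\rho$ with the following property. Let $x$ be the lightest point of $Y$, and suppose $|Y\cap\Gamma_\rho(x,t)|\le N$. Then there are a set $Q$ with $x\in Q\subset Y\cap\Gamma_\rho(x,t)$ and a set $G$, equal to $Q$ or to $Q\cup\{z\}$ for some $z\in Y$, such that:
\begin{enumerate}[(a)]
\item no point of $Y\setminus Q$ has a heavier neighbor in $Q$ at scale $\lambda t$;
\item if $z$ is present, there is $\kappa\ge0$ with $|s(z,y)/t-\kappa\sqrt{w_x/w_y}|\le\eta$ for all $y\in Q$;
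\item if $\beta_k(G;(1+\eta)t,\lambda t)=0$, every $k$-cycle of $V_t(Y)$ is homologous in $V_{\lambda t}(Y)$ to a cycle of $V_t(Y\setminus Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi_y=(y-x)/(tw_x)$ and $\omega_y=w_y/w_x\ge1$, so that $s(y,y')/t=|\xi_y-\xi_{y'}|/\sqrt{\omega_y\omega_{y'}}$. Call $\max\{|\xi_y|,\omega_y\}$ the size of $y$. Let $\rho_0=1$, $\rho_{i+1}=(4\lambda\rho_i/\eta)^2$ and $\rho=\rho_N$. The point $x$ has size $1$, so for some $i<N$ no point of $Y$ has size in $(\rho_i,\rho_{i+1}]$. Let $Q$ be the set of points of size at most $\rho_i$. Let $S$ be the set of points of $Y\setminus Q$ with a neighbor in $Q$ at scale $\lambda t$.

Every $z\in S$ satisfies
$$
|\xi_z|\le\rho_i+\lambda\sqrt{\rho_i\omega_z}\le2\lambda\rho_i\sqrt{\omega_z}.
$$
Its size exceeds $\rho_{i+1}$, so this forces $\omega_z>\rho_{i+1}$, which proves (a). It also shows that $s(z,z')/t\le4\lambda\rho_i/\sqrt{\rho_{i+1}}=\eta$ for $z,z'\in S$. With $\kappa_z=|\xi_z|/\sqrt{\omega_z}$, we have
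\begin{equation}\label{eq:rankone}
\left|\frac{s(z,y)}t-\frac{\kappa_z}{\sqrt{\omega_y}}\right|\le\frac{\rho_i}{\sqrt{\rho_{i+1}}}\le\frac\eta4\qquad(z\in S,\ y\in Q).
\end{equation}
Let $G=Q$ if $S$ is empty. Otherwise let $G=Q\cup\{z\}$, where $z\in S$ minimizes $\kappa_z$. This gives (b).

The complex $V_t(Y)$ is the union of $V_t(Y\setminus Q)$ and $V_t(Q\cup S)$, and their intersection is the full simplex on $S$ or is empty. By Mayer--Vietoris, every $k$-cycle is homologous to a sum of cycles from the two pieces. By \eqref{eq:rankone}, the map that fixes $Q$ and sends $S$ to $z$ is contiguous to the inclusion $V_t(Q\cup S)\to V_{(1+\eta)t}(Q\cup S)$. The second summand is therefore homologous to a cycle of $V_{(1+\eta)t}(G)$, which proves (c).
\end{proof}

\begin{corollary}\label{cor:sparse}
For every $N$ there are $\rho$ and $\lambda$ with the following property. Let $Y'\subset Y$ be the possibly empty set of points above some weight. Suppose $|Y\cap\Gamma_\rho(x,t)|\le N$ for all $x\in Y\setminus Y'$. Then every $k$-cycle of $V_t(Y)$ is homologous in $V_{\lambda t}(Y)$ to a cycle of $V_t(Y')$.
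\end{corollary}

\begin{proof}
Take $\eta=1/2$ and $\lambda=2^{N+2}$, and apply Lemma \ref{lem:cluster} until only points of $Y'$ remain. The hypothesis of its part (c) holds by Lemma \ref{lem:point}(c).
\end{proof}

\subsection{Neighbors in a Random Hierarchy}

\begin{lemma}\label{lem:prob}
In a random hierarchy, condition on a point $x$ on level $j$. For $t>0$, put $h=tw_x$ and $a=A_jh^m$. Fix $K$, $\rho$ and $h_0>0$.
\begin{enumerate}[(a)]
\item The expected number of neighbors of $x$ at scale $t$ on levels at most $j+K$ is at most $Ca$. The expected number of other points in $\Gamma_\rho(x,t)$ is at most $Cn_jh^m=Cp_ja$.
\item If $j\ge4$, then given the positions of any $K$ further points, the probability that $x$ is not covered at scale $t$ is at most $Ce^{-ca}$.
\item There is a constant $j_*\ge4$ such that $x$ is always covered if $j\ge j_*$ and $h>h_0$.
\end{enumerate}
\end{lemma}

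\begin{proof}
By \eqref{eq:polar}, a neighbor on level $i$ has its direction within $Che^{(j-i)/2}$ of $\theta_x$. A point of the vicinity lies within $C$ levels of $x$ and has its direction within $Ch$ of $\theta_x$. Summing probabilities gives (a).

For (b), we may assume that $a$ exceeds a large constant. Then \eqref{eq:A} gives $t\ge4e^{(j+1)/2}$. A point on a level $i\le j-4$ has weight at least $4w_x$. By \eqref{eq:polar}, it covers $x$ if its direction is within $c_0he^{(j-i)/2}$ of $\theta_x$, where $c_0>0$ is absolute. If $c_0he^{j/2}\ge2$, a point on level $0$ always covers $x$. Otherwise all these radii are below $2$, and the covering probabilities sum to at least $cA_{j-4}h^m\ge ca$. Omitting $K$ points lowers this sum by at most $K$, and independence gives (b). If $h>h_0$ and $j$ is large, both $t\ge4e^{(j+1)/2}$ and $c_0he^{j/2}\ge2$ hold, which gives (c).
\end{proof}

\section{Application to Random Hierarchies and Results}
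\label{sec:results}

We first count the bars above a fixed length. We then describe the bars whose length has order $\log n$.

\subsection{The Number of Features}

\begin{theorem}\label{thm:count}
Fix $M,\mu,B$, a degree $k\ge1$, an admissible length $\ell$ with cost $\nu$, and $\delta>0$. There are $C$ and $r_*$ such that every random hierarchy with $r_0\ge r_*$ satisfies
$$
\frac\Phi C\le1+N_k(\ell)\le C\Phi,\qquad\text{where}\quad\Phi=1+\sum_{j=0}^Jn_j\,p_j^{\,\nu-2},
$$
with probability at least $1-\delta$. The same bounds hold for $1+\E N_k(\ell)$.
\end{theorem}

The exponent can be read as follows. A feature needs $\nu$ points. One is its outermost point, and one much heavier point comes for free. Each of the other $\nu-2$ must have comparable weight and costs a factor $p_j$.

\begin{proof}
It suffices to prove the upper bound in expectation and the lower bound in probability.

\emph{Upper bound.} Choose $\lambda>1$ and a small $\eta>0$ with
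\begin{equation}\label{eq:lambda}
\frac{\lambda-2\eta}{1+3\eta}>e^{L(\nu-1)/2},\qquad(1+\eta)\lambda<e^{\ell/2}.
\end{equation}
Take $\rho$ from Lemma \ref{lem:cluster} with $N=\nu-2$. For $x,y\in X$ with $y\in\Gamma_\rho(x,t)$, we have $|y-\theta_y|\le2\rho w_x$. Since $M$ is smooth, the vector $\xi_y=(y-x)/(tw_x)$ lies within $C(1/t+tw_x)$ of the tangent space $T_{\theta_x}M$. Choose constants $t_0,h_0$ so that this distance is at most $\eta/2$ when $t\ge t_0$ and $tw_x\le h_0$.

In that range, project the $\xi_y$ to the tangent space and use Lemma \ref{lem:cluster}(b) to place $z$ at infinity. After a small perturbation, the values of $s/t$ on $G$ are within $2\eta$ of the dissimilarities of an ideal configuration with at most $\nu-1$ points. By \eqref{eq:lambda}, no bar of that configuration contains $[1+3\eta,\lambda-2\eta]$. Thus the hypothesis of Lemma \ref{lem:cluster}(c) holds.

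Fix $t\ge t_0$, and let $D_x$ be the number of heavier neighbors of $x$ at scale $t$. Call $x$ \emph{costly} if the complex spanned by these neighbors is not a cone and, in addition, either $|X\cap\Gamma_\rho(x,t)|\ge\nu-1$ or $tw_x>h_0$. We claim that
\begin{equation}\label{eq:costly}
\beta_k(X;t,\lambda t)\le\sum_{x\text{ costly}}D_x^k.
\end{equation}
Repeatedly take the lightest remaining point $x$. If it is costly or its link is a cone, remove it by Lemma \ref{lem:point}(a), at a price of at most $D_x^k$ or $0$, respectively. Otherwise remove its cluster by Lemma \ref{lem:cluster}, at no price. By Lemma \ref{lem:cluster}(a), a remaining point never loses a heavier neighbor, so the links are the ones computed in $X$. This proves \eqref{eq:costly}.

By \eqref{eq:lambda}, a bar longer than $\ell$ that is born after scale $t_0$ contains $[t,\lambda t]$ for some $t=t_0(1+\eta)^i$ with $i\ge0$. We sum the expectation of \eqref{eq:costly} over these scales. Condition on a point $x$ on a level $j\ge j_*$. If it is costly, then it is not covered, so $h\le h_0$ and its vicinity contains $\nu-2$ other points. Summing over the choices of these points and of at most $k$ further neighbors, Lemma \ref{lem:prob} gives
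$$
\E\big[D_x^k\,\mathbf 1\{x\text{ costly}\}\ \big|\ x\big]\le C(p_ja)^{\nu-2}(1+a)^ke^{-ca}.
$$
Here $a$ runs through a geometric progression and $\nu\ge4$, so the sum over $t$ is at most $Cp_j^{\nu-2}$. The levels below $j_*$ hold boundedly many points. Each contributes only when $h<2$ and $D_x>0$, which has probability at most $Ch^m$. Their total is therefore bounded.

Finally, the bars born by scale $t_0$ are no more numerous than the $k$-simplices of $V_{t_0}(X)$. A neighbor at this scale of a point on level $j$ lies within $C$ levels and within angular distance $Ce^{-(r_0+j)}$. The expected number of such neighbors is at most $Cn_je^{-m(r_0+j)}\le Ce^{-m(r_0+j)/2}$. By Definition \ref{def:hier}(ii), the expected number of these simplices is bounded. Hence $\E N_k(\ell)\le C\Phi$.

\emph{Lower bound.} Choose an ideal configuration of $\nu$ points witnessing $L(\nu)>\ell$, and send one point to infinity. Denote its data by $(\xi_q,\omega_q)_{q=1}^{\nu-1}$ and $\kappa$. After rescaling, we may assume that $\min_q\omega_q=1$, that a bar contains $[1-\eta,\lambda+\eta]$, and that all dissimilarities are at least $2\eta$. Here $\eta>0$ and $\lambda>e^{\ell/2}$ are new constants. We will find many isolated copies of this configuration in $X$.

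Let $\gamma>0$ be small; constants below do not depend on it. For a level $j$, let $w$ be the weight at radius $r_0+j+1/2$, and put
$$
h=\gamma A_j^{-1/m},\qquad t=h/w.
$$
By \eqref{eq:A}, $he^{j/2}\le\gamma$ and $t\ge c\gamma e^{(r_0+j)/2}$. Choose a maximal $Kh$-separated set of \emph{sites} in $M$, where $K=4+4\max_q|\xi_q|$. At each site $o$, identify $T_oM$ isometrically with $\R^m$.

The $q$th \emph{box} of $o$ consists of the points with direction within $\eta'h$ of $\exp_o(h\xi_q)$ and weight within a factor $1+\eta'$ of $\omega_qw$. A \emph{hub} of $o$ is a point $z\in X$ on a level at most $j-g$ such that
$$
\left|\frac{|\theta_z-o|}{h\sqrt{w_z/w}}-\kappa\right|\le\eta'.
$$
A \emph{candidate} consists of a site, one of its hubs, and one point of $X$ from each of its boxes. Fix $\eta'$ small and then the integer $g$ large. The boxes are then disjoint and lie on levels in $(j-g,j]$. For small $\gamma$, the values of $\sigma/t$ on a candidate are within $\eta/2$ of the model. By \eqref{eq:polar}, the values of $s/t$ are within $\eta$ of the model once $r_0$ is large in terms of $\gamma$. The VR filtration of each candidate thus has a bar containing $[t,\lambda t]$, an interval of length greater than $\ell$.

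We use only levels with $j\ge g$ and with $n_j$ above a large constant. The others contribute $O(1)$ to $\Phi$, by \eqref{eq:A}. We further keep only the best residue class of $j$ modulo $g$. The sum $\Phi'$ of $n_jp_j^{\nu-2}$ over the levels in use is at least $\Phi/g-C$.

Let $H_o$ be the number of hubs of $o$ and $\Pi_o$ the product of its box counts. A point on a level $i\le j-g$ is a hub of all sites in an annulus whose radius and width are both $\asymp he^{(j-i)/2}$. This radius is $O(\gamma)$, and the width is a large multiple of $Kh$. Wherever the point lies, the annulus therefore holds $\asymp e^{m(j-i)/2}$ sites. So $\sum_oH_o\asymp A_j$ deterministically. Since $n_jh^m\le A_jh^m\le1$, we also have
$$
\E\Pi_o\asymp(n_jh^m)^{\nu-1},\qquad\E\Pi_o^2\le C\,\E\Pi_o,\qquad\E H_o^2\le C\,\E H_o.
$$
The variables $\Pi_o$ at different sites have nonpositive covariance, because disjoint tuples of points are independent and no point lies in two boxes.

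Given the levels up to $j-g$, the number $\sum_oH_o\Pi_o$ of candidates for level $j$ thus has mean $\asymp\gamma^{m(\nu-1)}n_jp_j^{\nu-2}$. Its expected conditional variance is at most a constant times the same quantity. The centered counts for the levels in use are martingale differences. Put $\Psi=\gamma^{m(\nu-1)}\Phi'$. The total number of candidates has mean at most $C\Psi$ and, by Chebyshev's inequality, is at least $c\Psi$ with probability at least $1-C/\Psi$.

Call a candidate \emph{spoiled} if some point $y\in X$ outside it lies in one of its boxes, is a hub of its site, or is a neighbor at scale $\lambda t$ of two of its points. In the last case, let these points be $x,x'$ with $w_x<w_{x'}$. Then $x$ is a box point, and \eqref{eq:tri} gives
$$
\eta t\le s(x,x')\le2\lambda t\sqrt{w_y/w_x}.
$$
So $y$ is a neighbor of a box point and lies on a level at most $j+C$. By Lemma \ref{lem:prob}(a) and the sizes of the boxes and annuli, a given candidate is spoiled with conditional probability at most $CA_jh^m=C\gamma^m$. Choose $\gamma$ small in terms of $\delta$. By Markov's inequality, if $\Phi$ is large, then with probability at least $1-\delta$ there are at least $c\Psi/2$ unspoiled candidates. If $\Phi$ is bounded, there is nothing to prove.

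It remains to show that the unspoiled candidates $G_1,G_2,\dots$ give distinct bars. Each $G_i$ carries a $k$-cycle $z_i$ at its scale $t_i$ and a $k$-cocycle $c_i$ at scale $\lambda t_i$ with $\langle c_i,z_i\rangle=1$. No edge of $G_i$ forms a triangle with an outside point at that scale, so $c_i$ extends by zero to a cocycle of $V_{\lambda t_i}(X)$. The lighter end of an edge of $G_i$ is a box point, which determines $i$. Hence different candidates share no edge, and $\langle c_i,z_{i'}\rangle=0$ for $i\ne i'$. The cycles and cocycles define morphisms of persistence modules
$$
\bigoplus_i\F_{[t_i,\infty)}\longrightarrow H_k(V_\bullet(X))\longrightarrow\bigoplus_i\F_{(-\infty,\lambda t_i]},
$$
and the image of the composite is $\bigoplus_i\F_{[t_i,\lambda t_i]}$. The bars of a submodule or quotient of a pointwise finite-dimensional module are contained in distinct bars of that module \citep{BL}. So the intervals $[t_i,\lambda t_i]$ lie in distinct bars of $X$.
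\end{proof}

We say that a random variable has order $f(n)$ \emph{in probability} if both its ratio to $f(n)$ and the inverse ratio are tight.

\begin{theorem}\label{thm:phases}
Let $k\ge1$, let $\ell$ be admissible with cost $\nu$, and put $\alpha_\nu=(\nu-2)/(2\nu-2)$. For the process of Definition \ref{def:hrg}, the order of $1+N_k(\ell)$ in probability is
$$
\begin{cases}
1&\text{if }\alpha<\alpha_\nu,\\
\log n&\text{if }\alpha=\alpha_\nu,\\
n^{\nu-1-(\nu-2)/(2\alpha)}&\text{if }\alpha_\nu<\alpha<1/2,\\
n/(\log n)^{\nu-2}&\text{if }\alpha=1/2,\\
n&\text{if }\alpha>1/2.
\end{cases}
$$
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:cond} and Theorem \ref{thm:count}. Beyond a bounded number of levels, $n_j\asymp e^{\alpha mj}$. There $p_j$ has order $e^{(\alpha-1/2)mj}$, $1/j$ or $1$, according as $\alpha$ is below, equal to or above $1/2$. Summing $n_jp_j^{\nu-2}$ up to $J$, where $e^{\alpha mJ}\asymp n$, gives the five cases.
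\end{proof}

For small $\ell$, Remark \ref{rem:cost} gives $\nu=2k+2$ and the thresholds $\frac13,\frac25,\frac37,\dots$ of the introduction. Since $N_k(\ell)$ decreases in $\ell$, it is tight for \emph{every} $\ell>0$ when $\alpha<k/(2k+1)$.

\subsection{The Longest Features}

We continue with the process of Definition \ref{def:hrg}. We \emph{rescale} its diagrams by sending a distance threshold $D$ to $(D-2\bar r)/(2\Lambda)$. For $b<f$, let $P_k(b,f)$ be the number of rescaled degree-$k$ bars that contain $[b,f]$. Write $\beta_k(M)=\dim H_k(M)$ and $\tau=1-1/\alpha$. For $\alpha>1$, put
$$
\chi=\frac{\tau(3+\tau)}{(1+\tau)^2}\in(0,1),\qquad I(b,f)=\frac{(1+\tau)^2}{\tau(1-\tau)}\,(\chi b-f).
$$
An event holds \emph{with high probability} (w.h.p.) if its probability tends to one.

\begin{theorem}\label{thm:long}
Consider the process of Definition \ref{def:hrg} and a degree $k\ge1$.
\begin{enumerate}[(a)]
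\item If $\alpha\le1$, the longest degree-$k$ bar has length $o(\log n)$ in probability.
\item If $\alpha>1$ and $\delta>0$, then w.h.p.\ no rescaled bar dies after $\delta$, and those born before $-\tau-\delta$ have rescaled length $o(1)$.
\item If $\alpha>1$ and $-\tau<b<f<0$, then w.h.p.
$$
P_k(b,f)=
\begin{cases}
\beta_k(M)&\text{if }k\ge2,\text{ or if }k=1\text{ and }f>\chi b,\\
n^{I(b,f)+o(1)}&\text{if }k=1\text{ and }f<\chi b.
\end{cases}
$$
\end{enumerate}
\end{theorem}

The mechanism in (c) is as follows. The light points form a copy of $M$ before most heavy points meet one another. When two heavy points do meet, they form an arch over this copy, and the loop under the arch takes a long time to fill. We need one elementary fact first. For a ball $D$, let $KD$ be the concentric ball with $K$ times the radius.

\begin{lemma}\label{lem:discs}
Let $K=4^{N+1}$. Take a finite family of open geodesic balls in $M$ such that no point lies in more than $N$ of their $K$-fold enlargements. Then each component of their union lies in $KD$, where $D$ is a largest ball of that component.
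\end{lemma}

\begin{proof}
Otherwise the component contains a path whose diameter is at least $K$ times the radius of every ball it meets. Suppose a path has this property with a factor $K'\in[4,K]$. Let $D'$ be a largest ball that it meets, and let $\varrho$ be its radius. Some subpath crosses, and stays in, the annulus with radii $K'\varrho/4$ and $K'\varrho/2$ about the center of $D'$. This subpath misses $D'$, lies in $KD'$, and has the property with factor $K'/4$. After $N+1$ such steps we have a path inside the enlargements of $N+1$ distinct balls, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
By Lemma \ref{lem:cond}, we may work with a hierarchy satisfying \eqref{eq:regular}. Let \emph{time} $u$ refer to the scale $t(u)=e^{r_0}n^{u/m}$. When this scale is large, it corresponds to the rescaled threshold $u+o(1)$. Index level $j$ by $v=\alpha j/\Lambda\in[0,1+o(1)]$. A point $x$ on that level satisfies
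\begin{equation}\label{eq:exponents}
n_j\asymp n^v,\qquad t(u)w_x\asymp n^{(u-(1-\tau)v)/m},\qquad n_j(t(u)w_x)^m\asymp n^{u+\tau v}.
\end{equation}
Fix $\varepsilon>0$, put $N=\lceil2/\varepsilon\rceil$, and fix any $\rho$. The following hold w.h.p., simultaneously for all $x$ and $u$.
\begin{enumerate}
\item[(S)] If $u+\tau v\le-\varepsilon$, then $|X\cap\Gamma_\rho(x,t(u))|\le N$.
\item[(D)] If $u+\tau v\ge\varepsilon$ and $x$ is not the heaviest point, its heavier neighbors at scale $t(u)$ span a cone.
\end{enumerate}
Vicinities grow with $u$ and covered points stay covered, so it suffices to check one time for each point. By Lemma \ref{lem:prob}(a), a given point violates (S) with probability $O(n^{-\varepsilon N})=O(n^{-2})$. Property (D) follows from Lemmas \ref{lem:prob}(b) and \ref{lem:point}(b); on the first four levels we use $t(u)w_x\ge2$.

For (a), we have $\tau\le0$. For any $u$, the points with $u+\tau v>-\varepsilon$ therefore form a set $X'$ of innermost levels. By (S) and Corollary \ref{cor:sparse}, every cycle at scale $t(u)$ is homologous at scale $\lambda t(u)$ to a cycle on $X'$. By (D), $V_{t(u+2\varepsilon)}(X')$ is contractible or empty. So all bars have length at most $4\varepsilon\Lambda$, and $\varepsilon$ was arbitrary.

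For (b), take $\varepsilon=\delta/4$. At times $u\le-\tau-\delta/2$, property (S) applies to all points, so bars born then have bounded length by Corollary \ref{cor:sparse}. At times $u\ge\delta/2$, property (D) applies to all points and the complex is contractible.

We prove (c) in four steps. All times now lie in $(-\tau,0)$, and $\varepsilon>0$ is small.

\emph{Step 1: A geometric model.} With $\dist$ the geodesic distance on $M$, define the \emph{horn} of $x$ by
$$
\Hn_x(t)=\{(\theta,h)\in M\times(0,\infty):\ h<tw_x,\ \dist(\theta,\theta_x)<\sqrt{tw_xh}\}.
$$
Since $t(u)w_x\to0$ uniformly in $x$, its slices at fixed height $h$ are strongly convex balls, which grow with $h$. Every compact subset of an intersection of horns can be pushed up into one convex slice. Nonempty intersections of horns are therefore contractible.

If $\dist(\theta_x,\theta_y)<t\sqrt{w_xw_y}$ for all pairs in a set, then its horns share a point just below the center of the top of the lightest horn. Conversely, if two horns meet, then
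\begin{equation}\label{eq:meet}
\dist(\theta_x,\theta_y)<2t\sqrt{w_xw_y}.
\end{equation}
The radial term in \eqref{eq:polar} is $O(e^{\Lambda/2})$, whereas $t(u)\ge ce^\Lambda$ because $r_0\ge(1+\tau)\Lambda-O(1)$. So the nerve of the horns at scale $t$ lies between $V_{ct}$ and $V_{Ct}$. By the functorial nerve theorem for good open covers \citep{BKRR}, we may replace the VR complexes of $X$ and its subsets by unions of horns, up to constant factors in the scale.

Let $U(u)$ be the union of all horns at time $u$. Define the \emph{floor} $O(u)=M\times(0,n^{u/(\tau m)})$ and put $W(u)=U(u)\cup O(u)$. We claim that w.h.p.\ some deformation of $W(u)$ preserves $U(u)$ and ends inside $U(u+\varepsilon)$.

Let $h_*=\frac12t(u)\min_xw_x\asymp n^{(u-1+\tau)/m}$. This is below the top of the floor because $u>-\tau$. Raising all heights below $h_*$ to $h_*$ preserves the floor and every horn. A remaining height in the floor has the form $h=n^{-y/m}$ with $-u/\tau\le y\le1-\tau-u+o(1)$. Since $1-\tau-u<1$, there is a level with $v=y+\varepsilon+o(1)$. A union bound over nets shows that w.h.p., for all such $h$, every point of $M$ is at distance less than $h$ from a direction on that level. By \eqref{eq:exponents}, the horns of that level at time $u+\varepsilon$ have height at least $hn^{\tau\varepsilon/m-o(1)}$. They therefore cover $M\times\{h\}$, which proves the claim.

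Up to homotopy, $U(b)\to U(f+\varepsilon)$ now factors through $W(b)\to W(f)$, which in turn factors through $U(b+\varepsilon)\to U(f)$. The conditions in (c) are open and $I$ is continuous. It is therefore enough to prove (c) for the rank of $H_k(W(b))\to H_k(W(f))$. This rank is at least $\beta_k(M)$, since the composite $O(b)\to W(f)\to M$ is a homotopy equivalence.

\emph{Step 2: Degrees $k\ge2$.} Fix a time $u$ and put $t=t(u)$. Let $O=O(u+\varepsilon)$, and let $h_1$ be its height. Let $Z$ be the set of points with $tw_x>h_1$. By \eqref{eq:exponents}, they satisfy $u+\tau v\le-\varepsilon$ for large $n$. For $t'\ge t$, put
$$
U_Z(t')=\bigcup_{x\in Z}\Hn_x(t'),\qquad F(t')=U_Z(t')\cap O.
$$
The set $F(t)$ projects onto the union of the balls $D_x\subset M$, $x\in Z$, with centers $\theta_x$ and radii $\sqrt{tw_xh_1}\le tw_x$. Let $K=4^{N+1}$. Summing \eqref{eq:exponents} over the levels gives
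\begin{equation}\label{eq:mult}
\E\,\#\{x\in Z:\ \theta\in2KD_x\}=O(n^{-\varepsilon})\qquad\text{for every }\theta\in M.
\end{equation}
If $N+1$ of the balls $KD_x$ share a point, the center of the smallest lies in $2KD_x$ for the other $N$. By \eqref{eq:mult} and a union bound, w.h.p.\ this does not happen. By Lemma \ref{lem:discs}, each component of $\bigcup D_x$ then lies in the $K$-fold enlargement of its largest ball.

A cycle in one component of $F(t)$ can thus be pushed up into a single slice of a horn $\Hn_x(K^2t)$ below height $h_1$. Hence $F(t)\to F(K^2t)$ is zero on homology in positive degrees. By (S), Corollary \ref{cor:sparse} and Step 1, the same is true of $U_Z(K^2t)\to U_Z(K't)$ for a constant $K'$. For $k\ge2$, the exact sequences of the pairs now show that
$$
H_k(U_Z(t),F(t))\longrightarrow H_k(U_Z(K't),F(K't))
$$
is zero. By excision, these are the groups of $U_Z\cup O$ relative to $O$. Since $W(u)\subset U_Z(t)\cup O$ and $U_Z(K't)\cup O\subset W(u+\varepsilon)$, the image of $H_k(W(u))$ in $H_k(W(u+\varepsilon))$ comes from $H_k(O)\cong H_k(M)$. Taking $u=b$ proves (c) for $k\ge2$.

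\emph{Step 3: The upper bound in degree one.} If the horns of $x$ and $y$ meet, their \emph{arch} is a path that runs from the floor inside $\Hn_x$ to a point of $\Hn_x\cap\Hn_y$ and returns to the floor inside $\Hn_y$. Horns are contractible, and their intersections with each other and with the floor are connected. So the class of the arch relative to the floor depends only on $(x,y)$, and it vanishes if the two horns meet inside the floor. The arches generate $H_1(W(b),O(b))$. To see this, subdivide a relative cycle into paths that each lie in one horn or in the floor, and join each vertex to the floor inside a horn.

Suppose two horns meet at time $b$, and let $y$ be the lighter point. If $4t(b)^2w_y<t(f)\,n^{f/(\tau m)}$, then \eqref{eq:meet} shows that they meet inside the floor at time $f$. Indeed, both then contain $(\theta_y,h)$ for $h$ just below $\min\{n^{f/(\tau m)},t(f)w_y\}$. An arch can therefore survive to time $f$ only if both of its points have $v\le v_*+o(1)$, where
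$$
v_*=\frac{2b-f-f/\tau}{1-\tau},\qquad\text{so that}\quad b+(1+\tau)v_*=I(b,f).
$$
By \eqref{eq:meet}, the expected number of arches at time $b$ between levels $v$ and $v'$ is $O(n^{b+(1+\tau)(v+v')/2})$. The expected number of surviving arches is thus at most $n^{I(b,f)+o(1)}$. The rank exceeds $\beta_1(M)$ by at most the number of surviving arches. Markov's inequality gives the upper bound, and shows that w.h.p.\ there is no excess if $I(b,f)<0$.

\emph{Step 4: The lower bound in degree one.} Suppose $I(b,f)>0$. Then $0<v_*<-f/\tau<1$. Fix $v<v_*$ with $b+(1+\tau)v>0$, and take the level nearest to $v$. Let $\varrho$ be $t(b)$ times the least possible weight on it. Call two of its points \emph{close} if their directions are at a distance in $(\varrho/2,\varrho)$. Their horns then meet at time $b$. The number of close pairs has mean $\asymp n^{b+(1+\tau)v}$. Its variance is at most a constant times its mean, because $n^v\varrho^m\asymp n^{b+\tau v}\to0$.

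Use the construction of Step 2 with $u=f$ and $\varepsilon$ small. Since $v<-f/\tau$, our level lies in $Z$. Since $v<v_*$, its balls $D_x$ have radius $o(\varrho)$. Discard a close pair if one of its points is close to a third point, or has its direction in $KD_z$ for a third point $z\in Z$. By \eqref{eq:mult}, a given close pair is discarded with conditional probability $o(1)$. So w.h.p.\ at least $cn^{b+(1+\tau)v}$ disjoint pairs remain.

By Lemma \ref{lem:discs}, each point of a remaining pair carries the largest ball of its component. The horns of these points therefore meet $O$ in pairwise different components of $F(t(f))$. Since $M$ is connected, we can close each of their arches by a path in $O(b)$ to get a cycle of $W(b)$. The composite
$$
H_1(W(f))\to H_1(U_Z(t(f))\cup O,\,O)\cong H_1(U_Z(t(f)),F(t(f)))\to H_0(F(t(f)))
$$
sends these cycles to differences of disjoint pairs of components. They are therefore linearly independent in $H_1(W(f))$. Letting $v$ increase to $v_*$ completes the proof.
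\end{proof}

\begin{corollary}[Limit Shape]\label{cor:shape}
For the process of Definition \ref{def:hrg} with $\alpha>1$, the following limits hold in probability. In each degree $k\ge1$, exactly $\beta_k(M)$ points of the rescaled diagram converge to $(-\tau,0)$. If $k\ge2$, all other points approach the diagonal uniformly. If $k=1$, the other points together with the diagonal converge in Hausdorff distance to the union of the diagonal and the solid triangle
$$
\{(b,f):\ -\tau\le b\le f\le\chi b\}.
$$
In particular, the bars coming from $M$ and the longest spurious loop have lengths asymptotic to
$$
\frac{2(\alpha-1)}{m\alpha}\log n\qquad\text{and}\qquad\frac{2(\alpha-1)}{m(2\alpha-1)^2}\log n,
$$
respectively.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:long} on a fine finite grid in $[-\tau+\delta,-\delta]$ that includes the endpoints and has no pair with $f=\chi b$. For small $\delta$, exactly $\beta_k(M)$ bars contain the whole grid. No other bar contains a grid interval $[b,f]$ unless $k=1$ and $f<\chi b$. With part (b), this confines the other points as claimed.

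Now let $(b,f)$ be interior to the triangle. The number of degree-one bars born in $(b-\delta,b]$ and dying in $(f,f+\delta]$ is at least $P_1(b,f)-P_1(b-\delta,f)-P_1(b,f+\delta)$. This is positive w.h.p., because $I$ is strictly increasing in $b$ and strictly decreasing in $f$. The two lengths are $2\Lambda\tau$ and $2\Lambda\tau(1-\chi)$.
\end{proof}

\subsection{Dilation-Invariant Comparison}

\citet{Cao} compare diagrams by the dissimilarity $\overline{d_D}(D,D')=\inf_{c>0}d_\infty(cD,D')$, where $d_\infty$ is the bottleneck distance. Its largest possible value is $\mathrm{pers}(D')$, the bottleneck distance from $D'$ to the empty diagram. Dilation does not recover what slow branching has suppressed.

\begin{corollary}
Let $D_n$ be the degree-$k$ diagram of the process of Definition \ref{def:hrg}, with $k\ge1$, $\alpha\le1$ and $\bar r\ge3\Lambda$. For every finite diagram $D'$ with finite coordinates, $\overline{d_D}(D_n,D')\to\mathrm{pers}(D')$ in probability.
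\end{corollary}

\begin{proof}
W.h.p.\ all angular distances exceed $n^{-5/(2m)}$, so by \eqref{eq:polar} all Poincar\'e distances exceed $\Lambda/2$. By Theorem \ref{thm:long}(a), $D_n$ and all its dilates lie in a wedge $\{0\le b\le f\le(1+o(1))b\}$. The most persistent point of $D'$ is at distance $\mathrm{pers}(D')-o(1)$ from this wedge.
\end{proof}

\section{Discussion}
\label{sec:discussion}

In this work, we showed that the persistence diagram of a random hierarchy near the boundary of the Poincar\'e ball is governed by its branching. The number of features above a fixed admissible length is determined, up to constants, by the level sizes alone. If the levels grow by a factor $q$ per unit of radius, then $\alpha=(\log q)/m$. In the five-dimensional ball used by \citet{Cao}, with directions spread over the whole sphere, any $q<e^{4/3}\approx3.79$ leaves only a bounded number of features above a fixed length in each positive degree, however large the database is. This is consistent with their nearly empty diagrams.

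Fast branching calls for a different caution. For uniform Euclidean samples, noise has death-to-birth ratios that are at most logarithmic in $n$ \citep{BKS}. For $\alpha>1$, spurious loops have ratios that are powers of $n$ on the scale $s$, although their rescaled lengths stay strictly below that of the signal. A significance threshold for loops in this model should therefore be calibrated on the triangle of Corollary \ref{cor:shape}.

Our results have limits. Directions in a trained embedding are correlated along the edges of the database, whereas ours are independent, so the theorems describe a null model and not the outcome of training. We do not count bars whose length tends to zero, we do not treat the exceptional lengths $L(N)$, and we do not identify the constants in Theorem \ref{thm:count}. Lemma \ref{lem:cluster} is deterministic, which makes it a natural starting point for models with correlated directions. The fluctuations of $N_k(\ell)$ and the precise length of the longest bar for $\alpha\le1$ are also left for future work.

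\end{document}
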